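# Censored Quantile Regression without Smoothing: Sharp Honest Confidence Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Locally weighted censored quantile regression rests on two structural assumptions: conditional independence of the survival and censoring times, and linearity at one quantile level. We determine what uniformly valid inference these assumptions support when no numerical bound on smoothness in the covariates is given. For continuous responses and an atomless covariate distribution, the answer is an explicit convex region. At every sample size, every honest confidence set contains each point of this region with at least the nominal probability. This holds even if coverage is required only over infinitely differentiable models. Conversely, we construct a bandwidth-free confidence set that is valid in finite samples and eventually excludes every compact set outside the region. The region lies inside the Peterson bounds and can be much smaller. We also show how further linearity replaces smoothing. If linearity is assumed at $m$ equally spaced levels, the optimal diameter of an honest set is of order $n^{-1/2}+m^{-1}$ for large $n$ and $m$, in fixed dimension and under density conditions on the true law.

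**Key Words:** Finite-sample inference; Honest confidence set; Peterson bounds; Quantile regression; Random censoring; Redistribution of mass.

## 1 Introduction

Let $T$ be a possibly transformed survival time, $C$ a censoring time, and $x$ a $p\times1$ covariate vector with first entry one. The data are $n$ independent copies of $(x,Y,\delta)$, where $Y=\min(T,C)$ and $\delta=I(T\le C)$. For a given $\tau\in(0,1)$, Wang and Wang (2009) study the model

$$
T \text{ and } C \text{ are independent given } x,\qquad P(T\le x^T\beta_0\mid x)=\tau. \tag{1}
$$

Their estimator redistributes the mass of censored cases using a kernel Kaplan–Meier estimator. Their theory therefore also assumes that the conditional distributions have bounded derivatives in $x$, with bounds that are left unspecified. We ask what can be said about $\beta_0$ with guaranteed coverage under these assumptions.

Other approaches add information to (1). Powell (1986) observes every censoring time. Ying, Jung and Wei (1995) and Honoré, Khan and Powell (2002) take censoring to be independent of the covariates. Portnoy (2003) and Peng and Huang (2008) assume linearity at all lower quantile levels. Leng and Tong (2013) and De Backer, El Ghouch and Van Keilegom (2019) keep model (1), but also smooth in $x$.

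Two lines of work are closest to ours. The first drops conditional independence, which leads to the bounds of Peterson (1976). Their regression versions are studied by Khan and Tamer (2009) and Khan, Ponomareva and Tamer (2011). The second shows that uniformly valid inference can fail when nuisance functions vary arbitrarily with a continuous covariate; see Robins and Ritov (1997) and Barber (2020). We borrow from this second line the device of randomizing the nuisance functions over small cells. Neither line determines how much information survives in model (1), and to our knowledge the region found below is new.

We obtain three results. First, for continuous responses and atomless covariates, we characterize the coefficients that no honest confidence set can exclude. They are those whose regression plane lies between two explicit curves. Second, we give a confidence set with finite-sample validity that attains this limit on compact parameter sets. Finally, we interpolate between single-level and global linearity. Under density conditions on the true law, honest root-$n$ inference without smoothing is possible with order $\sqrt n$ linear quantile levels, and impossible with a smaller order.

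Section 2 defines the region and the confidence set, and Section 3 states the results. Section 4 evaluates the region in an example of Wang and Wang (2009). Section 5 contains some discussion, and the Appendix contains the proofs.

## 2 The proposed method

### 2.1 Background

Let $P$ be the law of $(x,Y,\delta)$ and $\mu$ the law of $x$. Define

$$
D(t|x)=P(Y\le t,\ \delta=1\mid x),\qquad R(t|x)=P(Y>t\mid x).
$$

With no assumption on the dependence between $T$ and $C$, the $\tau$th conditional quantile $t$ of a continuous $T$ satisfies the Peterson bounds $D(t|x)\le\tau\le1-R(t|x)$.

Under (1), Wang and Wang use the estimating function $x\{\tau-wI(Y\le x^T\beta)\}$. An observed failure has weight $w=1$. A case censored below the quantile has weight

$$
w=\frac{\tau-F(C|x)}{1-F(C|x)}\in[0,\tau],
$$

where $F(\cdot|x)$ is the conditional distribution function of $T$. Smoothing is used only to estimate this weight.

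### 2.2 The region and the confidence set

Consider the inequalities

$$
(1-\tau)D(t|x)\ge\tau R(t|x), \tag{2}
$$

$$
D(t|x)\le\inf_{s\in\mathbb R}\{D(s|x)+\tau R(s|x)\}. \tag{3}
$$

When $Y$ is continuous given $x$, (2) holds on a half-line $t\ge q^-(x)$, and (3) holds on a half-line $t\le q^+(x)$. The ends may be infinite. Our region is the closed convex set

$$
\mathcal B(P)=\{\beta:\ q^-(x)\le x^T\beta\le q^+(x)\ \text{ for }\mu\text{-almost all }x\}.
$$

**Remark 1.** Inequality (2) says that, among subjects whose status at $t$ is known, at least a fraction $\tau$ have failed. It corresponds to giving every case censored before $t$ the largest weight, $w=\tau$. This is also the weight that Wang and Wang's estimator assigns at bandwidth zero. Inequality (3) says that, among subjects at risk at any earlier time $s$, at most a fraction $\tau$ are seen to fail by $t$.

Letting $s\to-\infty$ in (3) gives $D\le\tau$. Combining (2) with $D\le1-R$ gives $\tau\le1-R$. Hence the band $[q^-,q^+]$ lies inside the Peterson band. Its lower end is strictly higher whenever censoring can occur before Peterson's lower end.

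To construct the confidence set, enumerate the dyadic cubes of side at most one as $A_1,A_2,\dots$. Choose $\alpha_k>0$ with $\sum_k\alpha_k=\alpha$. Let $n_k$ be the number of $x_i$ in $A_k$, and put $c_k=\{n_k\log(2/\alpha_k)/2\}^{1/2}$. With residuals $e_i=Y_i-x_i^T\beta$, let $\hat{\mathcal B}_n$ consist of the $\beta$ such that, for every $k$,

$$
\sum_{i:\,x_i\in A_k}\{\tau I(e_i>0)-(1-\tau)\delta_iI(e_i\le0)\}\le c_k, \tag{4}
$$

$$
\max_{r\ge0}\sum_{i:\,x_i\in A_k}I(e_i>-r)\{\delta_iI(e_i\le0)-\tau\}\le c_k. \tag{5}
$$

Finite-sample inference based on residual signs is familiar for uncensored data (Chernozhukov, Hansen and Jansson, 2009). The use of cubes as instruments follows Andrews and Shi (2013).

### 2.3 Computation

Testing a given $\beta$ requires one sort of the residuals and a cumulative sum within each cube. A cube cannot reject if $n_k\le\frac12\log(2/\alpha_k)$, so only finitely many cubes matter. Omitting cubes does not harm coverage.

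## 3 Theoretical properties

### 3.1 Notations and assumptions

Write $G(\cdot|x)$ for the conditional distribution function of $C$. We use three classes of laws of $(x,T,C)$, each with covariate law $\mu$.

- $\mathcal M(\beta)$ consists of the laws satisfying (1) with $\beta_0=\beta$.
- $\mathcal S(\beta)\subset\mathcal M(\beta)$ consists of those with everywhere positive conditional densities $f$ and $g$, for which $F$ and $G$ have bounded derivatives of every order in $(t,x)$. The bounds may depend on the law.
- $\mathcal Q(\beta)\supset\mathcal M(\beta)$ consists of the laws with $P(T\le x^T\beta\mid x,C)=\tau$. Here only the sign of the residual has to be independent of censoring.

A confidence set is *honest over $\mathcal S$* at level $1-\alpha$ if, for every $\beta$ and every law in $\mathcal S(\beta)$, it contains $\beta$ with probability at least $1-\alpha$. Honesty over other classes is defined in the same way. The set may depend on $\mu$. We assume the following.

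**B1** The law $\mu$ has no atoms, and $E(xx^T)$ is finite and positive definite.

**B2** Under $P$, the response $Y$ has a conditional Lebesgue density given $x$.

Under B1, every law in $\mathcal S(\beta)$ satisfies conditions A2 and A3 of Wang and Wang (2009). A lower bound for sets honest over $\mathcal S$ therefore applies to sets honest under their conditions.

### 3.2 Sharpness

**Theorem 1** *Under B1 and B2, the following are equivalent for $\beta\in\mathbb R^p$.*

*(i) $\beta\in\mathcal B(P)$.*

*(ii) $P$ is the observed-data law of some member of $\mathcal Q(\beta)$.*

*(iii) For all $n$ and $\alpha$, every confidence set that is honest over $\mathcal S$ at level $1-\alpha$ contains $\beta$ with $P^n$-probability at least $1-\alpha$.*

Statement (iii) concerns the fixed law $P$, which may be as regular as one likes. It implies that an honest interval for $a^T\beta$ has expected length at least $1-\alpha$ times the length of $a^T\mathcal B(P)$, for every $n$.

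The equivalence of (ii) and (iii) has another consequence. A procedure that is honest over the smooth, conditionally independent models is automatically honest at every continuous-response law in the much larger class $\mathcal Q$.

**Corollary 1** *Assume B1, with $x$ bounded. Let $P$ arise from a law in $\mathcal M(\beta_0)$ with uniformly bounded conditional densities, and let $P(T\le C\le x^T\beta_0\mid x)$ be bounded away from zero. Then $\mathcal B(P)$ has nonempty interior. If a sequence of confidence sets has diameter tending to zero in $P$-probability, its worst-case coverage over $\mathcal S$ tends to zero.*

**Remark 2.** If $\mu$ has atoms, the proof still shows that (i) implies (iii), with $1-\alpha$ in the conclusion replaced by $1-\alpha-\binom n2P(x_1=x_2)$. The conclusion thus extends to discrete designs in which ties are unlikely.

### 3.3 Coverage and convergence

**Theorem 2** *For every $n$ and $\mu$, the set $\hat{\mathcal B}_n$ is honest over $\mathcal Q$ at level $1-\alpha$. Under B2, if $\mathcal K$ is compact and disjoint from $\mathcal B(P)$, then almost surely $\hat{\mathcal B}_n\cap\mathcal K$ is empty for all large $n$.*

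Together, Theorems 1 and 2 identify $\mathcal B(P)$ as the exact limit of honest inference in model (1).

### 3.4 Linearity at several levels

Let $0=\tau_0<\tau_1<\dots<\tau_m=\tau$. Let $\mathcal M_m$ be the class of laws under which $T$ and $C$ are independent given $x$ and, for each $j\ge1$, the equation $F(t|x)=\tau_j$ has the unique solution $t=x^T\beta_j$. The target is $\beta_m$. Put

$$
\lambda_j=\frac{\tau_j-\tau_{j-1}}{1-\tau_{j-1}},\qquad
\kappa_j=\frac{\lambda_j}{1-\lambda_j},\qquad
\Delta=\sum_{j=1}^m\lambda_j^2.
$$

For curves $-\infty=q_0<q_1(x)<\dots<q_m(x)$, and with $x$ suppressed, inequalities (2) and (3) generalize to

$$
D(q_j)-D(q_{j-1})\ge\kappa_jR(q_j), \tag{6}
$$

$$
D(q_j)-D(s)\le\lambda_jR(s)\quad\text{for all }s\in[q_{j-1},q_j]. \tag{7}
$$

Let $\mathbb P_n$ denote the sample average, and put $\epsilon_n=c_0\{(p+\log(1/\alpha))/n\}^{1/2}/(1-\tau)$, where $c_0$ is the universal constant in (11) below. Define $\tilde{\mathcal B}_n$ as the set of $b_m$ for which there exist $b_1,\dots,b_{m-1}$ such that

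$$
\begin{aligned}
\mathbb P_nI(x\in A)\Big\{\delta I(Y\le x^Tb_l)-\sum_{j\le l}\lambda_jI(Y>x^Tb_{j-1})\Big\}&\le\epsilon_n,\\
\mathbb P_nI(x\in A)\Big\{\sum_{j\le l}\kappa_jI(Y>x^Tb_j)-\delta I(Y\le x^Tb_l)\Big\}&\le\epsilon_n
\end{aligned} \tag{8}
$$

for all $1\le l\le m$ and all sets $A=\{x:x^Ta>0\}$. Here $x^Tb_0$ means $-\infty$. These inequalities bracket the martingale estimating equation of Peng and Huang (2008) between a forward and a backward discretization.

The next condition is used only to bound the size of $\tilde{\mathcal B}_n$. It requires no continuity in $x$.

**B3** The true law belongs to $\mathcal M_m$ and has conditional densities $f$ and $g$. For some $K\ge2$, with $q=x^T\beta_m$, we have $g(t|x)\le Kf(t|x)$ for $t\le q+1/K$, $f(t|x)\ge1/K$ for $|t-q|\le1/K$, and $1-G(q+1/K|x)\ge1/K$.

**Theorem 3** *Assume B1.*

*(a) Suppose that B2 holds and that the increasing curves $q_j=x^Tb_j$ satisfy (6) and (7) almost surely. Then every confidence set for $\beta_m$ that is honest over $\mathcal M_m$ at level $1-\alpha$ contains $b_m$ with $P^n$-probability at least $1-\alpha$.*

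*(b) The set $\tilde{\mathcal B}_n$ is honest over $\mathcal M_m$ at level $1-\alpha$. Under B3, with probability at least $1-\alpha$, every $b\in\tilde{\mathcal B}_n$ satisfies*

$$
\min(\|b-\beta_m\|,1)\le K^*(n^{-1/2}+\Delta),
$$

*where $K^*$ depends only on $K,\tau,\alpha$ and $\mu$.*

*(c) Let $T$ and $C$ be independent standard exponential variables, independent of $x$. This law satisfies B3 with $K$ depending only on $\tau$. Under it, every set that is honest over $\mathcal M_m$ at level $1-\alpha$ has diameter at least $\Delta/2+\alpha\tau n^{-1/2}$ with probability at least $1-3\alpha$.*

We always have $\Delta\ge\tau^2/m$, and equally spaced levels give $\Delta\le\tau^2/\{m(1-\tau)^2\}$. So, for $\alpha<1/3$, the optimal diameter with equally spaced levels has order $n^{-1/2}+m^{-1}$ once $n$ and $m$ exceed constants. No placement of $o(\sqrt n)$ levels permits honest root-$n$ inference.

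## 4 Numerical illustration

Example 1 of Wang and Wang (2009) has, at $\tau=0.5$, a scalar covariate $z\sim U(0,1)$, $T\mid z\sim N(3+5z,1)$ and $C\sim U(0,14)$. Put $a=11-5z$. For $t=3+5z+e\in[0,14]$,

$$
14D(t|z)=a\Phi(e)+\phi(e)-E\{\max(-T,0)\mid z\},\qquad
14R(t|z)=(a-e)\{1-\Phi(e)\},
$$

where the expectation is below $4\times10^{-4}$. Solving (2) and (3) gives Table 1.

**Table 1:** Ends of the two bands, measured from the true conditional median.

| $z$ | Band $[q^-,q^+]$ | Peterson band |
|---|---|---|
| 0 | $[-0.04,\ 0.17]$ | $[-0.30,\ 0.26]$ |
| 0.5 | $[-0.05,\ 0.21]$ | $[-0.71,\ 0.80]$ |
| 1 | $[-0.07,\ 0.27]$ | $[-1.50,\ \infty)$ |

Conditional independence is therefore quite informative even without smoothing, particularly for lower bounds on survival. The width at $z=0$ is about $0.21$. For comparison, Wang and Wang report bootstrap intervals for the intercept with mean length $0.51$ at $n=500$. Their example satisfies the conditions of Corollary 1, so honest sets cannot shrink to a point there as $n$ grows.

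## 5 Concluding remarks

Our lower bounds concern uniform coverage. They do not contradict pointwise consistency, and they do not apply when a numerical bound on the derivatives is supplied. The set $\hat{\mathcal B}_n$ can be reported alongside a smoothed estimate to show which conclusions depend on such a bound.

Theorem 1 also locates the missing information. If $C$ were recorded for subjects who fail, the restriction defining $\mathcal Q(\beta)$ could be tested directly among subjects with $C>x^T\beta$, as in Powell (1986). The width of $\mathcal B(P)$ arises because those censoring times are not observed.

We have not optimized the constants in (4), (5) or (8), and we do not give an efficient algorithm for $\tilde{\mathcal B}_n$.

## 6 Appendix

We often suppress the conditioning on $x$. For $m=1$, inequalities (6) and (7) are equivalent to (2) and (3), because values $s>t$ impose no restriction in (3). We first prove four lemmas.

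**Lemma 1** *If $P(T\le q_j(x)\mid x,C)=\tau_j$ for $j=1,\dots,m$, then (6) and (7) hold almost surely.*

**Proof:** We have $R(q_j)=(1-\tau_j)P(C>q_j)$ and

$$
D(q_j)-D(q_{j-1})\ge P(q_{j-1}<T\le q_j<C)=(\tau_j-\tau_{j-1})P(C>q_j).
$$

This gives (6). For $s\in[q_{j-1},q_j]$,

$$
D(q_j)-D(s)\le P(s<T\le q_j,\ C>s)=R(s)-(1-\tau_j)P(C>s).
$$

Also $R(s)\le(1-\tau_{j-1})P(C>s)$. Since $1-\tau_j=(1-\lambda_j)(1-\tau_{j-1})$, (7) follows. ∎

The converse is the main step. We pair each observed failure with a later exit from observation.

**Lemma 2** *Assume B2, and let $q_1<\dots<q_m$ satisfy (6) and (7) almost surely. There is a law of $(x,V,T,C)$ with observed-data law $P$ such that $V$ is independent of $x$, $C$ is a function of $(x,V)$, and*

$$
P(T\le q_j\mid x,V)=\tau_j\quad(1\le j\le m),\qquad P(T=C>q_m)=0.
$$

**Proof:** *One block.* Fix $x$ and a block $(a,b]=(q_{j-1},q_j]$ with $R(a)>0$, and write $\lambda=\lambda_j$. Conditionally on $Y>a$, define two measures.

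- Let $\nu_1$ be the distribution of $Y$ restricted to $\{Y\le b,\delta=1\}$, and let $d$ be its mass.
- Let $\nu_0$ be the distribution of $Y$ restricted to $\{Y\le b,\delta=0\}$, plus an atom of mass $r=R(b)/R(a)$ at $+\infty$. Its total mass is $1-d$.

Conditions (6) and (7) become

$$
(1-\lambda)d\ge\lambda r,\qquad
\frac{\nu_1(s,\infty]}{\lambda}\le\frac{\nu_0(s,\infty]}{1-\lambda}\quad\text{for all real }s. \tag{9}
$$

In particular $d\le\lambda$.

For a finite measure $\nu$, let $\nu^{\leftarrow}(y)=\inf\{s:\nu(s,\infty]\le y\}$. Then $\nu^\leftarrow(y)>s$ if and only if $\nu(s,\infty]>y$. Hence $\nu^\leftarrow$ maps Lebesgue measure on the interval from zero to the mass of $\nu$ onto $\nu$. For $v\in(0,1)$ define

$$
(t,c)=\begin{cases}
\big(\nu_1^\leftarrow(\lambda v),\ \nu_0^\leftarrow((1-\lambda)v)\big), & v<d/\lambda,\\[2pt]
\big(b,\ \nu_0^\leftarrow(v-d)\big), & v\ge d/\lambda.
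\end{cases}
$$

In the first case, the second inequality in (9) gives $t\le c$. In the second case, $v-d\ge(1-\lambda)d/\lambda\ge r$, so $c\le b$. By B2, $c<b=t$ for almost all such $v$.

Draw $v$ uniformly and toss an independent coin with success probability $\lambda$. On success the failure time is $t$, and otherwise it lies beyond $b$. The censoring time is $c$ if $c$ is finite, and otherwise it lies beyond $b$.

A failure is observed in the block exactly when $v<d/\lambda$ and the coin succeeds. Observed failures therefore have distribution

$$
\lambda\int_0^{d/\lambda}I\{\nu_1^\leftarrow(\lambda v)\in\cdot\}\,dv=\nu_1.
$$

In all other cases the subject exits at $c$, where $c=\infty$ means passing to the next block. Exits have distribution

$$
(1-\lambda)\int_0^{d/\lambda}I\{\nu_0^\leftarrow((1-\lambda)v)\in\cdot\}\,dv
+\int_{d/\lambda}^1I\{\nu_0^\leftarrow(v-d)\in\cdot\}\,dv=\nu_0.
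$$

Thus the conditional observed law in the block is reproduced.

*Joining the blocks.* Use independent uniforms $V_1,\dots,V_m$ and independent coins to obtain pairs $(t_j,c_j)$. If $R(q_{j-1})=0$, take $(t_j,c_j)=(q_j,\infty)$.

Use one more uniform $V_{m+1}$ to draw $(y,\delta)$ from its law given $x$ and $Y>q_m$. If $R(q_m)=0$, take $(y,\delta)=(q_m+1,1)$. Set $(t_{m+1},c_{m+1})=(y,y+1)$ if $\delta=1$ and $(y+1,y)$ otherwise. Let coin $m+1$ always succeed.

Let $T$ be the $t_j$ of the first successful coin, and let $C$ be the first finite $c_j$. All these quantities are measurable in $(x,V)$ and the coins, where $V=(V_1,\dots,V_{m+1})$. Whether a subject reaches block $j$ is independent, given $x$, of $V_j$ and coin $j$. By induction over blocks, the observed law is $P$. Finally,

$$
P(T>q_l\mid x,V)=\prod_{j\le l}(1-\lambda_j)=1-\tau_l,
$$

and the remaining assertions hold by construction. ∎

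**Lemma 3** *Let $(x,V,T,C)$ have observed-data law $P'$, with $V$ independent of $x$. For a function $v(\cdot)$ with countably many values, let $Q_v$ be the law under which $x\sim\mu$ and $(T,C)$ given $x$ has the original conditional law given $x$ and $V=v(x)$. Suppose that an event $\mathcal E$, determined by the $n$ observations, has probability at least $1-\alpha$ under every $Q_v$. Then*

$$
P'^{\,n}(\mathcal E)\ge1-\alpha-\binom n2P(x_1=x_2).
$$

**Proof:** Partition $\mathbb R^p$ into dyadic cubes of side $2^{-k}$. Let $v(\cdot)$ be constant on each cube, with values that are independent copies of $V$. Averaged over $v$, the probability of $\mathcal E$ is at least $1-\alpha$.

Given covariates that lie in distinct cubes, the values $v(x_i)$ are independent copies of $V$. The sample then has the same conditional law as under $P'$. The total variation distance between the two sample laws is therefore at most $\binom n2$ times the probability that $x_1$ and $x_2$ share a cube. That probability decreases to $P(x_1=x_2)$ as $k\to\infty$. ∎

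**Lemma 4** *Every law in $\mathcal M(\beta)$ under which $T$ and $C$ have conditional densities is a total variation limit of laws in $\mathcal S(\beta)$.*

**Proof:** Let $\mathcal F$ be the convex set of probability densities with mass $\tau$ on $(-\infty,0]$. Its smooth, compactly supported members are dense in it in $L^1$, as one sees by treating the two half-lines separately.

The map $x\mapsto f(\cdot+x^T\beta|x)$ is measurable with values in the separable space $\mathcal F$. It can therefore be approximated in $\mu$-mean by a finite sum $\sum_kI(x\in E_k)f_k$, where the $E_k$ form a Borel partition and the $f_k\in\mathcal F$ are smooth and compactly supported. By regularity of $\mu$, the indicators can be approximated in $L^1(\mu)$ by a smooth partition of unity $\{\chi_k\}$ with bounded derivatives. With $f_*$ a normal density in $\mathcal F$, use

$$
(1-\varepsilon)\sum_k\chi_k(x)f_k(t-x^T\beta)+\varepsilon f_*(t-x^T\beta)
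$$

as the conditional density of $T$. Approximate $g$ in the same way, without the constraint, and keep $T$ and $C$ conditionally independent. The resulting law belongs to $\mathcal S(\beta)$. Its total variation error is at most the sum of the two mean $L^1$ errors. ∎

**Proof of Theorem 1:** Lemma 1 shows that (ii) implies (i). Lemma 2 shows that (i) implies (ii), because $C$ is a function of $(x,V)$. Theorem 2, whose proof does not use Theorem 1, shows that (iii) fails when (i) fails. It remains to derive (iii) from (i).

Put $q=x^T\beta$ and take $(x,V,T,C)$ from Lemma 2. Let $U,U'$ be independent uniform variables on $(0,1)$, independent of everything else. Define

$$
T_\varepsilon=T-\varepsilon U\,I(T\le q)+\varepsilon U\,I(T>q),\qquad
C_\varepsilon=C+\varepsilon U'.
$$

Given $(x,V)$, these variables are independent and have densities, and $P(T_\varepsilon\le q\mid x,V)=\tau$. Choose versions of the conditional laws for which this holds everywhere. Each associated law $Q_v$ in Lemma 3 then satisfies the hypothesis of Lemma 4.

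An honest set over $\mathcal S$ therefore contains $\beta$ with probability at least $1-\alpha$ under each $Q_v$. By Lemma 3 and B1, it does so under $P_\varepsilon^n$, where $P_\varepsilon$ is the observed law generated by $(T_\varepsilon,C_\varepsilon)$.

We finish by showing that $P_\varepsilon\to P$ in total variation. Define

$$
Y'=\begin{cases}
Y-\varepsilon U,&\delta=1,\ Y\le q,\\
Y+\varepsilon U,&\delta=1,\ Y>q,\\
Y+\varepsilon U',&\delta=0.
\end{cases}
$$

A tie $T=C$ occurs only when $T\le q$, and then $T_\varepsilon\le C_\varepsilon$. Hence the perturbed observation equals $(x,Y',\delta)$ outside the event $\{0<|T-C|\le2\varepsilon\}$, whose probability tends to zero. By B2 and continuity of translation in $L^1$, applied to the three conditional subdensities, the law of $(x,Y',\delta)$ tends to $P$. This proves (iii). ∎

**Proof of Corollary 1:** At $q=x^T\beta_0$,

$$
(1-\tau)D(q)-\tau R(q)=(1-\tau)P(T\le C\le q\mid x),
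$$

which is bounded away from zero. The functions $D$ and $R$ are Lipschitz in $t$, uniformly in $x$. So, for some $\eta>0$, (2) holds for all $t\ge q-\eta$. By Lemma 1, (3) holds for all $t\le q$. Since $x$ is bounded, $\mathcal B(P)$ contains a ball around $\beta_0-(\eta/2,0,\dots,0)^T$.

Let $\gamma_n$ be the worst-case coverage, and fix $J$ distinct points of $\mathcal B(P)$. By Theorem 1, each is covered with $P^n$-probability at least $\gamma_n$. With probability tending to one, at most one of them is covered. Hence $J\gamma_n\le1+o(1)$, and $J$ is arbitrary. ∎

**Proof of Theorem 2:** Take a law in $\mathcal Q(\beta)$, and put $\sigma_i=I(T_i\le x_i^T\beta)$ and $C_i'=C_i-x_i^T\beta$. Given all the pairs $(x_i,C_i)$, the $\sigma_i$ are independent Bernoulli$(\tau)$ variables. We claim that, for $r\ge0$,

$$
\begin{aligned}
\tau I(e_i>0)-(1-\tau)\delta_iI(e_i\le0)&\le I(C_i'>0)(\tau-\sigma_i),\\
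I(e_i>-r)\{\delta_iI(e_i\le0)-\tau\}&\le I(C_i'>-r)(\sigma_i-\tau).
\end{aligned} \tag{10}
$$

The first line is an equality when $C_i'>0$, and its left side is nonpositive otherwise. For the second, if $e_i>-r$, then $C_i'>-r$ and $\delta_iI(e_i\le0)\le\sigma_i$. If $e_i\le-r$, the left side is zero, and either $C_i'\le-r$ or $\sigma_i=1$. This proves (10).

Order the observations in $A_k$ by decreasing $C_i'$. The sums of the right sides of (10) are then, up to sign, partial sums of $n_k$ independent centered Bernoulli variables. The maximal form of Hoeffding's (1963) inequality bounds the probability that these partial sums exceed $c_k$ by $\exp(-2c_k^2/n_k)=\alpha_k/2$, for either sign. Empty cubes never reject. Summing over both signs and all cubes proves honesty.

Now let $\beta\notin\mathcal B(P)$. Either (2) fails on a set of positive $\mu$-measure, or, by continuity in $s$, there is a rational $r\ge0$ such that

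$$
D(x^T\beta)-D(x^T\beta-r)-\tau R(x^T\beta-r)>0
$$

on such a set. By martingale convergence, a bounded function with nonpositive integral over every $A_k$ is nonpositive almost everywhere. So, for some $k$ and $r$, one of the summands in (4) or (5), multiplied by $I(x\in A_k)$, has positive mean.

By B2 this mean is continuous in $\beta$, so it is bounded below by a positive constant on a neighborhood of $\beta$. The summands are fixed combinations of half-space indicators, and their averages converge uniformly in $\beta$ almost surely. Since $c_k/n\to0$, the neighborhood is eventually excluded. Finitely many such neighborhoods cover $\mathcal K$. ∎

**Proof of Theorem 3:** *(a)* Take the construction in Lemma 2. With probability $\varepsilon$, replace $T$ by a fresh draw from a positive conditional density having quantiles $x^Tb_j$ at the levels $\tau_j$. Given $(x,V)$, the distribution function of $T$ is now strictly increasing and still equals $\tau_j$ at $x^Tb_j$, while $C$ is constant. Every $Q_v$ in Lemma 3 thus belongs to $\mathcal M_m$, with target $b_m$. The observed law has changed by at most $\varepsilon$ in total variation. Apply Lemma 3 and let $\varepsilon\to0$.

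*(b)* The sets

$$
\{x^Ta>0\},\qquad\{x^Ta>0,\ Y>x^Tb\},\qquad\{x^Ta>0,\ Y\le x^Tb,\ \delta=1\},
$$

indexed by $a,b\in\mathbb R^p$, form a class $\mathcal V$ of Vapnik–Chervonenkis dimension $O(p)$. The standard bound for such classes (Boucheron, Bousquet and Lugosi, 2005, Section 3) gives a universal $c_0$ such that, with probability at least $1-\alpha$,

$$
\sup_{E\in\mathcal V}|\mathbb P_n(E)-P(E)|\le c_0\{(p+\log(1/\alpha))/n\}^{1/2}. \tag{11}
$$

We have $\sum_j\lambda_j\le\sum_j\kappa_j\le\tau/(1-\tau)$. On the event (11), each left side of (8) is therefore within $\epsilon_n$ of its population value, simultaneously for all choices of $A,l,b_1,\dots,b_m$.

Write $q_j=x^T\beta_j$. Summing the inequalities of Lemma 1 gives

$$
L_l:=\sum_{j\le l}\kappa_jR(q_j)\ \le\ D(q_l)\ \le\ \sum_{j\le l}\lambda_jR(q_{j-1})=:U_l. \tag{12}
$$

The true coefficients thus satisfy (8) on the event (11), which proves honesty.

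Now assume B3. We first show that

$$
|R(t)-R(t')|\le K^3|D(t)-D(t')|\quad\text{for all }t\text{ and all }t'\le q_m. \tag{13}
$$

Below $q_m+1/K$, the density of $Y$ satisfies

$$
f(1-G)+g(1-F)\le(1+K^2)f(1-G)\le K^3f(1-G),
$$

and $f(1-G)$ is the derivative of $D$. If $t>q_m+1/K$, then $D(t)-D(t')\ge K^{-3}$. This proves (13).

Using $\kappa_j\ge\lambda_j$, then (13), and then $D(q_j)-D(q_{j-1})\le\lambda_j$, we obtain

$$
U_l-L_l\le\sum_{j\le l}\lambda_j\{R(q_{j-1})-R(q_j)\}\le K^3\Delta. \tag{14}
$$

Let $b_1,\dots,b_m$ satisfy (8). On the event (11), they satisfy its population version with bound $2\epsilon_n$. Put $d_l=E|D(x^Tb_l)-D(q_l)|$.

Apply the first inequality in (8) with $A=\{x^Tb_l>q_l\}$. By (12)–(14),

$$
E\{D(x^Tb_l)-D(q_l)\}_+\le2\epsilon_n+K^3\Delta+K^3\sum_{1\le j<l}\lambda_{j+1}d_j.
$$

Apply the second with $A=\{x^Tb_l<q_l\}$. On this set $R(q_l)-R(x^Tb_l)\le0$, so the term with $j=l$ may be dropped. This gives

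$$
E\{D(q_l)-D(x^Tb_l)\}_+\le2\epsilon_n+K^3\Delta+K^3\sum_{1\le j<l}\kappa_jd_j.
$$

Adding the two bounds and applying the discrete Gronwall inequality yields

$$
d_m\le(4\epsilon_n+2K^3\Delta)\exp\{2K^3\tau/(1-\tau)\}.
$$

On the other hand, B3 gives

$$
d_m\ge K^{-3}E\min\{|x^T(b_m-\beta_m)|,1\}\ge K^{-3}c_\mu\min(\|b_m-\beta_m\|,1),
$$

where $c_\mu=\min_{\|w\|=1}E\min(|x^Tw|,1)$ is positive by B1. This proves (b).

*(c)* The true target has zero slopes and intercept $q=-\log(1-\tau)$. Condition B3 holds with $K=\max\{2,2/q,e/(1-\tau)\}$. For $t\ge0$ we have $R(t)=e^{-2t}$ and $D(t)=(1-e^{-2t})/2$.

Consider the constant curves $q_l'=\sum_{j\le l}\operatorname{artanh}\lambda_j$. Conditionally on reaching block $j$, a subject is seen to fail in it with probability $\lambda_j/(1+\lambda_j)$, and passes it with probability $(1-\lambda_j)/(1+\lambda_j)$. Hence (6) holds with equality. Starting from any point of the block, the probability of an observed failure in the block is at most $\lambda_j/(1+\lambda_j)$, so (7) also holds.

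By (a), an honest set contains $(q_m',0,\dots,0)^T$ with probability at least $1-\alpha$. Moreover,

$$
q-q_m'=\sum_j\{-\log(1-\lambda_j)-\operatorname{artanh}\lambda_j\}
=-\tfrac12\sum_j\log(1-\lambda_j^2)\ge\Delta/2.
$$

Next change the mean of $T$ to $\rho=1+\alpha n^{-1/2}$. The new law belongs to $\mathcal M_m$ and has intercept $\rho q$. The Kullback–Leibler divergence between the samples is at most $n(\log\rho+\rho^{-1}-1)\le\alpha^2/2$, so their total variation distance is at most $\alpha/2$ by Pinsker's inequality. Under the original law, the set therefore contains $(\rho q,0,\dots,0)^T$ with probability at least $1-3\alpha/2$.

Both points are covered with probability at least $1-3\alpha$. Since $q\ge\tau$, their distance is at least $\Delta/2+\alpha\tau n^{-1/2}$. ∎
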